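# Equality of Solution Sets of Vector Variational Inequalities in Nondifferentiable Convex Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $p\ge2$ finite convex objectives on a closed convex set $D\subset\mathbb R^n$, Lee and Lee placed two Stampacchia solution sets between the properly efficient and the efficient solutions. We give necessary and sufficient conditions for reversing these three inclusions. The first is an equality under all linear perturbations of the given objectives exactly when $D$ is locally polyhedral. The second is an equality for all polyhedral objectives exactly when $D$ is polyhedral at its nonextreme points and the supporting functionals of its faces of dimension at least two extend to $D$. For $p\ge\max\{3,\dim D\}$, the third is an equality under all linear perturbations exactly when the objectives are piecewise affine on the segments of $D$. This bound on $p$ is sharp for $\dim D\ge2$. We also obtain a converse of Isermann's theorem under linear perturbations.

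**Mathematics Subject Classification.** 90C25, 90C29, 49J40, 52A20

**Key words:** Efficient solutions, Faces of convex sets, Linear perturbations, Locally polyhedral sets, Proper efficiency, Vector variational inequalities

## 1. Introduction and preliminary results

The minimizers of one finite convex function over a convex set are precisely the solutions of the associated Stampacchia inequality, and also those of the Minty inequality. These descriptions separate for the vector problem

$$\text{(VP)}\qquad \text{Minimize } f(x)=(f_1(x),\dots,f_p(x))\quad\text{subject to } x\in D.$$

Our standing assumptions are that $p\ge2$, each $f_i:\mathbb R^n\to\mathbb R$ is convex, and $D$ is nonempty, closed and convex. We write $y\prec0$ for $y\in-\mathbb R^p_+\setminus\{0\}$.

DEFINITION 1.1. A point $x\in D$ is *efficient* if no $y\in D$ satisfies $f(y)-f(x)\prec0$. It is *properly efficient* if it minimizes $\sum_i\lambda_if_i$ over $D$ for some $\lambda_1,\dots,\lambda_p>0$. The corresponding sets are $Eff$ and $PrEff$.

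For convex problems this agrees with Geoffrion's definition [1]. A *selection* at $x$ is a tuple $\xi=(\xi_1,\dots,\xi_p)$ with $\xi_i\in\partial f_i(x)$. We put $\xi d=(\xi_1\cdot d,\dots,\xi_p\cdot d)$.

Following Giannessi's work on differentiable problems [2], Lee and Lee [3] studied these inequalities.

(VVI)$_1$ Find $x\in D$ with $\xi(y-x)\not\prec0$ for all $y\in D$ and all selections $\xi$ at $x$.

(VVI)$_2$ Find $x\in D$ having one selection $\xi$ with $\xi(y-x)\not\prec0$ for all $y\in D$.

(VVI)$_3$ Find $x\in D$ such that each $y\in D$ satisfies $\xi(y-x)\not\prec0$ for some selection $\xi$ at $x$.

(MVVI) Find $x\in D$ with $\xi(y-x)\not\prec0$ for all $y\in D$ and all selections $\xi$ at $y$.

Let $S_j=sol(\mathrm{VVI})_j$. Their Theorem 2.1 gives $S_1\subset S_2$ and

$$PrEff\subset S_2\subset S_3\subset sol(\mathrm{MVVI})=Eff. \tag{1.1}$$

They showed that each inclusion can be strict. They also proved $PrEff=S_2$ for polyhedral $D$, and $PrEff=S_3$ when the objectives are polyhedral too. Together with Isermann's theorem that $PrEff=Eff$ for linear problems [4] and the result of Lee and Yen for polyhedral constraints [5], these sufficient conditions are the closest earlier results known to us. Other work extends the Minty principle to pseudoconvex objectives, general ordering cones and set-valued maps [6–9].

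Here we ask when the inclusions in (1.1) can be reversed. For $v=(v_1,\dots,v_p)\in(\mathbb R^n)^p$, put $f_i^v(x)=f_i(x)-v_i\cdot x$. A superscript $v$ marks the solution sets for $f^v$.

- Theorem 2.1 characterizes the pairs $(f,D)$ for which $PrEff^v$ equals $S_2^v$, $S_3^v$ or $Eff^v$ for all $v$. Its new part is necessity, which holds for every fixed convex $f$.
- Theorem 2.2 characterizes the sets $D$ on which $S_2=S_3$ for all polyhedral objectives. Many of these sets are not locally polyhedral.
- Theorem 2.3 characterizes the equality $S_3^v=Eff^v$ for all $v$, when $p\ge3$ and either $p\ge\dim D$ or all faces of $D$ are exposed.

Section 3 treats the last equality for $p=2$ and gives sharp bounds on the gap between $S_2$ and $S_3$. Two cases are not settled here. One is the last equality when $3\le p<\dim D$ and $D$ has a nonexposed face. The other is a criterion for the middle equality for an individual pair $(f,D)$ with $D$ not locally polyhedral.

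We now fix notation. Convex cones contain $0$ but need not be closed, and $K^*=\{a: a\cdot d\ge0\ \forall d\in K\}$. Put $K(x)=\mathbb R_+(D-x)$, so that the normal cone is $N_D(x)=-K(x)^*$. For $r\in K(x)$,

$$K(x+\varepsilon r)=K(x)+\mathbb Rr\quad\text{for all small }\varepsilon>0. \tag{1.2}$$

The set $D$ is *polyhedral at* $x$ if $K(x)$ is polyhedral. It then coincides with $x+K(x)$ near $x$. It is *locally polyhedral* if this holds at each of its points.

For $d\in K(x)$, we call $(x,d)$ *flat* for $f_i$ if

$$f_i(x+td)=f_i(x)+tf_i'(x;d)\quad\text{for all small }t>0.$$

By compactness, all such pairs are flat for $f_i$ exactly when $f_i$ is piecewise affine, with finitely many pieces, on every segment in $D$.

We use the following minimax fact [3, Lemma 1.4].

(M) If $B$ is nonempty, compact and convex, $K$ is a convex cone, and $\max_{\eta\in B}\eta\cdot d\ge0$ on $K$, then $B\cap K^*\neq\emptyset$.

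The first lemma follows from the scalar optimality condition and the formula $f_i'(x;d)=\max_{\eta\in\partial f_i(x)}\eta\cdot d$.

LEMMA 1.1. *Let $x\in D$.*

1. *$x\in PrEff$ if and only if $\sum_i\lambda_i\xi_i\in K(x)^*$ for some $\lambda_i>0$ and some selection $\xi$ at $x$.*
2. *$x\in S_3$ if and only if no $d\in K(x)$ satisfies $f'(x;d)\prec0$.*
3. *If $(x,d)$ is flat for every $f_i$ and $f'(x;d)\prec0$, then $x\notin Eff$.*

We call $(a,b)$ an *improper pair* for a convex cone $K$ if

$$a\in K^*,\qquad b\in(K\cap a^\perp)^*,\qquad b+ta\notin K^*\ \text{ for all }t\in\mathbb R.$$

By Farkas' lemma, a polyhedral cone has no improper pair. The converse is a form of the theorems of Mirkil [10] and Klee [11]. We include a proof of the version needed.

LEMMA 1.2. *Let $K$ be a convex cone that is not polyhedral. Then $K+\mathbb Rr$ is not closed for some $r\in K$, and $K$ has an improper pair.*

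*Proof.* Among the nonpolyhedral cones $C=K+\mathbb Rr$, $r\in K$, take one whose lineality space $L$ has the largest dimension. If $s=q+tr\in C\setminus L$ with $q\in K$, then $C+\mathbb Rs=K+\mathbb R(q+r)$ has a larger lineality space. So $C$ is polyhedral at $s$.

If $C$ were closed, $C\cap L^\perp$ would have a compact base coinciding with a polyhedron near each of its points. This base would have finitely many extreme points, making $C$ polyhedral. Hence $C$ is not closed.

Take $s\in\operatorname{cl}C\setminus C$ and $a\in\operatorname{ri}(C^*\cap s^\perp)$, and put $F=C\cap a^\perp$. Every $c\in C^*\cap s^\perp$ vanishes on $F$, because $a-\varepsilon c\in C^*$ for small $\varepsilon>0$. Proper separation of $F$ and $s$ gives $b\in F^*$ with $b\cdot s\le0$ that does not vanish identically on $F\cup\{s\}$.

If $b+ta\in C^*$, then $0\le(b+ta)\cdot s=b\cdot s\le0$. Thus $b+ta\in C^*\cap s^\perp$, and $b$ vanishes on $F\cup\{s\}$, a contradiction. So $(a,b)$ is improper for $C$. Since $a\cdot r=b\cdot r=0$, it is also improper for $K$. □

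The next lemma transfers linear obstructions to arbitrary convex objectives. It rests on lexicographic separation, which goes back to Hammer [12]. For lexicographic choices of subgradients, compare Nesterov [13].

LEMMA 1.3. *Let $W\subset\mathbb R^n$ be convex with $0\notin W$, and let $B_i$ be finitely many nonempty compact sets. There are $\xi_i\in B_i$ such that*

$$0\notin W+\sum_i\lambda_i(\xi_i-\eta_i)\quad\text{for all }\lambda_i\ge0,\ \eta_i\in B_i.$$

*Proof.* Choose a unit vector $e_1$ that is nonnegative on $W$. Repeat inside $e_1^\perp$ with $W\cap e_1^\perp$, and so on. In the resulting orthonormal basis every point of $W$ is lexicographically positive, meaning that its first nonzero coordinate is positive. Let $\xi_i$ be the lexicographic maximum of $B_i$. Every vector in the displayed set is then lexicographically positive. □

The last lemma is a facial reduction step in the sense of Borwein and Wolkowicz [14]. Polyhedral separation is used for a similar purpose in [15].

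LEMMA 1.4. *Let $B_1,\dots,B_p$ be nonempty polytopes and $h_i(d)=\max_{\eta\in B_i}\eta\cdot d$. Let $\mathcal A$ be the cone of sums $\sum_i\lambda_i\xi_i$ with $\lambda_i\ge0$ and $\xi_i\in B_i$. Let $\mathcal A^+$ consist of the sums with all $\lambda_i>0$. Suppose that no $d$ in a convex cone $F$ satisfies $h(d)\prec0$.*

1. *If $F$ is polyhedral, then $\mathcal A^+\cap F^*\ne\emptyset$.*
2. *In general, some $b\in\mathcal A\cap F^*$ satisfies $b\in\mathcal A^+$ or $b\notin F^\perp$.*

*Proof.* Convexity of the $B_i$ gives $\mathcal A+\mathcal A^+\subset\mathcal A^+$.

(1) On $P=\{d\in F:h(d)\le0\}$ we have $\sum_ih_i=0$. By (M) and Farkas' lemma, some $\sum_i\xi_i$ belongs to $P^*=F^*-\mathcal A$. The assertion follows.

(2) Let $M=\operatorname{span}F$. If no $d\in M$ has $h(d)\prec0$, apply (1) to $M$. Otherwise take $d_0\in M$ with $h(d_0)\prec0$, and put $P=\{d\in M:h(d)\le0\}$.

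A point $d\in P\cap\operatorname{ri}F$ would give $d+\varepsilon d_0\in F$ and $h(d+\varepsilon d_0)\prec0$ for small $\varepsilon>0$. So $P\cap\operatorname{ri}F=\emptyset$. Since $P$ is polyhedral, a hyperplane not containing $F$ separates $P$ from $F$ [16, Theorem 20.2]. Thus there is $c\in F^*\setminus F^\perp$ with $-c\in P^*=M^\perp-\mathcal A$. Take $b\in\mathcal A$ with $b-c\in M^\perp$. □

## 2. Relations

We begin with the equalities involving proper efficiency. Put $E_i=\{(y,\tau):y\in D,\ \tau\ge f_i(y)\}$.

THEOREM 2.1. *For every fixed $f$ and $D$, the following hold.*

1. *$PrEff^v=S_2^v$ for all $v$ if and only if $D$ is locally polyhedral.*
2. *$PrEff^v=S_3^v$ for all $v$ if and only if $D$ is locally polyhedral and $\partial f_i(x)+N_D(x)$ is a polyhedron for all $i$ and $x\in D$.*
3. *$PrEff^v=Eff^v$ for all $v$ if and only if every $E_i$ is locally polyhedral.*

*Proof.* For $x\in D$, write $K=K(x)$ and

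$$H_i=\{(d,\tau):d\in K,\ \tau\ge f_i'(x;d)\},\qquad R_i=\mathbb R_+\big(E_i-(x,f_i(x))\big).$$

Then

$$\{(d,\tau):d\in K,\ \tau>f_i'(x;d)\}\subset R_i\subset H_i, \tag{2.1}$$

and $R_i=H_i$ exactly when all pairs $(x,d)$ are flat for $f_i$. If $K$ is closed, $H_i$ is the epigraph of the support function of the closed set $\partial f_i(x)+N_D(x)$. In that case $H_i$ is polyhedral exactly when this set is [16, Theorem 19.2].

*Sufficiency.* The conditions are unaffected by $v$, so let $v=0$.

For (1), apply Lemma 1.4(1) with $B_i=\{\xi_i\}$, where $\xi$ witnesses $x\in S_2$.

For (2), there are polytopes $B_i\subset\partial f_i(x)$ with $B_i+N_D(x)=\partial f_i(x)+N_D(x)$. Their support functions agree with $f_i'(x;\cdot)$ on $K$, so Lemma 1.4(1) applies to any $x\in S_3$.

For (3), $R_i$ is polyhedral, hence closed, hence equal to $H_i$. Its projection $K$ is polyhedral too. Thus the condition in (2) holds, and Lemma 1.1(3) gives $Eff\subset S_3$.

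*Necessity in (1).* Suppose that $K$ is not polyhedral, and let $(a,b)$ be an improper pair. The convex set

$$W=K^*-\{sa+tb:s\ge0,\ t>0\}$$

omits $0$. Choose $\xi_i\in\partial f_i(x)$ by Lemma 1.3. Put $v_1=\xi_1-a$ and $v_i=\xi_i-b$ for $i\ge2$. Then $(a,b,\dots,b)$ is a selection of $f^v$, and it witnesses $x\in S_2^v$.

If $x\in PrEff^v$, there are $\lambda_i>0$ and $\eta_i\in\partial f_i(x)$ with $c=\sum_i\lambda_i(\eta_i-v_i)\in K^*$. Hence

$$0=c-\lambda_1a-\Big(\sum_{i\ge2}\lambda_i\Big)b+\sum_i\lambda_i(\xi_i-\eta_i),$$

contrary to Lemma 1.3.

*Necessity in (2) and (3).* By (1.1) and part (1), $D$ is locally polyhedral. Suppose that the asserted condition fails. At points $(x,\tau)$ with $\tau>f_i(x)$, the set $E_i$ is polyhedral. So, after renumbering, there is $x$ at which $\hat K$ is not polyhedral, where $\hat K=H_1$ in case (2) and $\hat K=R_1$ in case (3).

Let $\hat a=(a,\alpha)$, $\hat b=(b,\beta)$ be an improper pair for $\hat K$. By (2.1), $\alpha\ge0$. Suppose that $\alpha=0$. Then $a\in K^*$, $\beta\ge0$, and $b\cdot d+\beta f_1'(x;d)\ge0$ on $K\cap a^\perp$. By (M) and polyhedrality of $K$, we have $b+\beta\eta+ta\in K^*$ for some $\eta\in\partial f_1(x)$ and some $t$. This gives $\hat b+t\hat a\in\hat K^*$, which is impossible.

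Thus $\alpha>0$. Rescaling $\hat a$ and subtracting a multiple of it from $\hat b$, we may take $\hat a=(a,1)$ and $\hat b=(b,0)$. Then

$$f_1'(x;d)+a\cdot d\ge0\ \text{ on }K,\qquad b\cdot d\ge0\ \text{ whenever }(d,-a\cdot d)\in\hat K. \tag{2.2}$$

Since the pair is improper, the convex set

$$W=K^*-\{s(a+\eta)+tb:s\ge0,\ t>0,\ \eta\in\partial f_1(x)\}$$

omits $0$. Choose $\xi_i\in\partial f_i(x)$, $i\ge2$, by Lemma 1.3. Put $v_1=-a$ and $v_i=\xi_i-b$ for $i\ge2$. The computation in part (1), with $a+\eta_1$ in place of $a$ and the last sum taken over $i\ge2$, shows that $x\notin PrEff^v$.

In case (2), let $d\in K$ satisfy $(f^v)'(x;d)\le0$. By (2.2), the first component is zero and $b\cdot d\ge0$. Since $b\in\partial f_i^v(x)$ for $i\ge2$, all components are zero. So $x\in S_3^v$.

In case (3), let $y\in D$ satisfy $f^v(y)\le f^v(x)$, and put $d=y-x$. The first part of (2.2) gives $f_1(y)-f_1(x)=-a\cdot d$. Hence $(d,-a\cdot d)\in R_1$ and $b\cdot d\ge0$. It follows that $f^v(y)=f^v(x)$, so $x\in Eff^v$.

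Both conclusions contradict the assumed equality. □

The middle inclusion in (1.1) concerns an exchange of quantifiers. For the weak order this exchange is always valid [3, Theorem 2.2]. For the Pareto order it depends on the faces of $D$. Condition (ii) below is a version of the property called niceness for cones [17], imposed only on faces of dimension at least two.

THEOREM 2.2. *For fixed $D$ and $p\ge2$, the following are equivalent.*

(a) *$S_2=S_3$ for every $f$ whose subdifferentials at points of $D$ are polytopes.*

(b) *$S_2=S_3=sol(\mathrm{MVVI})=Eff$ for every $f$ with polyhedral components.*

(c) *$S_2=S_3$ whenever $f_1$ is a maximum of two affine functions and $f_2=\dots=f_p$ is linear.*

(d) *The following two conditions hold:*

  (i) *$D$ is polyhedral at each of its nonextreme points;*

  (ii) *$N_G(x)=N_D(x)+(G-x)^\perp$ for every face $G$ of $D$ with $\dim G\ge2$ and every $x\in G$.*

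*Proof.* Lemma 1.1(3) gives (a) ⇒ (b), and (b) ⇒ (c) is immediate.

(c) ⇒ (d). We first claim that (c) excludes an improper pair $(a,b)$ for $K=K(x)$ whenever $F=K\cap a^\perp$ contains a line or has dimension at least two. Suppose that such a pair exists.

*Case 1: $b\cdot q=0$ for some $q\in F\setminus\{0\}$.* This includes the case where $F$ contains a line. The pair remains improper for $K+\mathbb Rq$. By (1.2) and a translation, we may therefore assume that $x=0$ and $\pm q\in K$. Choose $z$ with $z\cdot q=1$, and let

$$f_1(y)=a\cdot y+|z\cdot y|,\qquad f_i(y)=(b+z)\cdot y\quad(i\ge2).$$

If $d\in K$ and $f_1(d)\le0$, then $a\cdot d=z\cdot d=0$. Hence $f_1(d)=0$ and $f_i(d)\ge0$, so $0\in S_3$.

Every selection at $0$ has $\xi_1=a+sz$ with $|s|\le1$. If $s\ge0$, then $\xi(-q)\prec0$. If $s<0$, choose $d\in K$ with $(b+a/|s|)\cdot d<0$. Add a multiple of $q$ to arrange that $z\cdot d=a\cdot d/|s|$. Then $\xi_1\cdot d=0$ and $\xi_i\cdot d<0$ for $i\ge2$. Thus $0\notin S_2$.

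*Case 2: $b$ is positive on $F\setminus\{0\}$ and $\dim F\ge2$.* Again take $x=0$. Choose unit vectors $d_k\in K$ with $(b+ka)\cdot d_k<0$, and a subsequence converging to some $r$. Choose $q\in F$ linearly independent of $r$, and $c$ with $c\cdot q=c\cdot r=-1$. Let

$$f_1(y)=\max\{a\cdot y,\ b\cdot y\},\qquad f_i(y)=c\cdot y\quad(i\ge2).$$

As $f_1>0$ on $K\setminus\{0\}$, we have $0\in S_3$. Every selection at $0$ has $\xi_1=(1-s)a+sb$ with $0\le s\le1$. If $s=0$, then $\xi q\prec0$. If $s>0$, then $\xi d_k\prec0$ for large $k$ in the subsequence. So $0\notin S_2$, and the claim is proved.

At a nonextreme point, $K(x)$ contains a line, and every $a\in K(x)^*$ vanishes on that line. The claim and Lemma 1.2 give (i).

Now let $G$ be a face with $\dim G\ge2$, and take $y\in\operatorname{ri}G$. The cone $K(y)$ is polyhedral with lineality space $\operatorname{span}(G-y)$. Hence any $a\in\operatorname{ri}K(y)^*$ exposes $G$. If $x\in G$ and $-b\in N_G(x)$ lies outside $N_D(x)+(G-x)^\perp$, then $(a,b)$ is an improper pair excluded by the claim. The other inclusion in (ii) always holds.

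(d) ⇒ (a). Let $x\in S_3$ and $K=K(x)$. Use the notation of Lemma 1.4 with $B_i=\partial f_i(x)$. Choose

$$a=\sum_i\lambda_i\xi_i\in\operatorname{ri}(\mathcal A\cap K^*),$$

where $\lambda_i\ge0$ and $\xi$ is a selection. Put $G=D\cap(x+a^\perp)$, $F=K\cap a^\perp$ and $M=\operatorname{span}F$. Every element of $\mathcal A\cap K^*$ vanishes on $F$. Also, $\xi d\not\prec0$ for $d\in K\setminus F$, because $a\cdot d>0$. If $F=\{0\}$, we are done.

If $\dim G\ge2$, take $b$ from Lemma 1.4(2) applied to $F$. By (ii), there is $b'\in K^*$ with $b-b'\in M^\perp$.

If $\dim G=1$ and some $d\in M$ has $f'(x;d)\prec0$, then $d\notin F$. So $F=\mathbb R_+(-d)$ and $\xi(-d)\ge0$, and $\xi$ witnesses $x\in S_2$. If $\dim G=1$ and there is no such $d$, Lemma 1.4(1) gives $b\in\mathcal A^+\cap M^\perp$. We then put $b'=0$.

It remains to treat the cases in which $b$ and $b'$ have been chosen. Take $y\in\operatorname{ri}G$. By (i), $K(y)$ is polyhedral. Moreover,

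$$K\subset K(y),\qquad a\in K(y)^*,\qquad K(y)\cap a^\perp=M.$$

Farkas' lemma gives $t\ge0$ with $b-b'+ta\in K(y)^*\subset K^*$. Consequently $b+ta\in\mathcal A\cap K^*$, so $b$ vanishes on $F$. The choice of $b$ now forces $b\in\mathcal A^+$. Thus $b+ta\in\mathcal A^+\cap K^*$, and $x\in PrEff\subset S_2$. □

EXAMPLE 2.1. Every closed convex set of dimension at most two satisfies (d).

So does $D=E\cap P$, where $E$ is a closed strictly convex body and $P$ is a polyhedron. Indeed, nonextreme points of $D$ lie in $\operatorname{int}E$, which gives (i). A face $G$ of positive dimension equals $E\cap P'$ for a face $P'$ of $P$ meeting $\operatorname{int}E$. Hence

$$N_G(x)=N_E(x)+N_{P'}(x)=N_E(x)+N_P(x)+(G-x)^\perp,$$

which gives (ii).

The two conditions are independent. An infinite circular cylinder in $\mathbb R^3$ satisfies only (ii). The set $\{(s,\tau)\in\mathbb R^2\times\mathbb R:\tau\ge(\max\{0,\|s\|-1\})^2\}$ satisfies only (i), since (ii) fails on the rim of its flat face.

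We turn to the inclusion between the Stampacchia and Minty solution sets.

THEOREM 2.3. *Suppose that $p\ge3$, and that either $p\ge\dim D$ or every face of $D$ is exposed. Then $S_3^v=Eff^v$ for all $v$ if and only if every $f_i$ is piecewise affine on every segment in $D$.*

*Proof.* Sufficiency follows from Lemma 1.1(3), for any $p$.

For necessity, suppose that $(x,d)$ is not flat for $f_1$. Scale $d$ so that $x+2d\in D$. Let $G$ be the face with $x+d\in\operatorname{ri}G$. Then $x\in G$ and $\dim G\ge1$.

Successive supporting hyperplanes at $x+d$ give vectors $c_1,\dots,c_k$ and sets

$$G_0=D,\qquad G_j=\operatorname*{argmin}_{z\in G_{j-1}}c_j\cdot z,\qquad G_k=G,$$

with $1\le k\le\max\{1,\dim D-\dim G\}$. If $G$ is exposed, we take $k=1$, with $c_1=0$ when $G=D$. Our assumptions give $k\le p-1$, and $k\le p-2$ if $\dim G\ge2$.

For $y\in G$ and $u\in\partial f_1(y)$, define the convex sets

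$$A(y,u)=\{z\in G:f_1(z)=f_1(y)+u\cdot(z-y)\},\qquad C(y,u)=\mathbb R_+(A(y,u)-y).$$

*Step 1.* Let $c\in\mathbb R^n$, with $c=0$ if $\dim G=1$. We show that

$$w\in\mathbb R_+(G-y)\cap c^\perp,\quad f_1'(y;w)=u\cdot w\quad\Longrightarrow\quad w\in\operatorname{cl}\big(C(y,u)\cap c^\perp\big). \tag{2.3}$$

Let $a_1,\dots,a_{p-1}$ be the list $c_1,\dots,c_k$ if $\dim G=1$, and the list $c_1,\dots,c_{k-1},c_k-c,c$ otherwise. In either case complete the list by zeros. If $z\in D$ and all $a_i\cdot(z-y)\le0$, then successively $z\in G_1,\dots,G_k$. It follows that $c\cdot(z-y)=0$ and all $a_i\cdot(z-y)=0$.

If (2.3) fails, there is $b$ that is nonnegative on $C(y,u)\cap c^\perp$ and has $b\cdot w<0$. Choose a selection $\xi$ at $y$ with $\xi_1=u$ and $\xi w=f'(y;w)$. Put $v_i=\xi_i-a_i$ for $i<p$, and $v_p=\xi_p-b$. Then

$$(f^v)'(y;w)=(0,\dots,0,b\cdot w)\prec0,$$

so $y\notin S_3^v$.

On the other hand, let $z\in D$ satisfy $f^v(z)\le f^v(y)$. For $i<p$,

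$$a_i\cdot(z-y)\le f_i^v(z)-f_i^v(y)\le0.$$

All these inequalities must be equalities. The one for $i=1$ gives $z\in A(y,u)$, and we also have $c\cdot(z-y)=0$. Thus $f_p^v(z)-f_p^v(y)\ge b\cdot(z-y)\ge0$. So $y\in Eff^v$, a contradiction that proves (2.3).

*Step 2.* Put

$$B=\{\eta\in\partial f_1(x):\eta\cdot d=f_1'(x;d)\}.$$

Choose $u\in\operatorname{ri}B$, and let $C=C(x,u)$. Since $(x,d)$ is not flat, $d\notin C$. By (2.3) with $c=0$, we have $d\in\operatorname{cl}C$. This is impossible if $\dim G=1$, because a cone in a line is closed.

Let $\dim G\ge2$. Choose $c\in C^*$ with $c\cdot d=0$ and $c\cdot w_0>0$ for some $w_0\in C$. Put $C_0=C\cap c^\perp$. By (2.3), $d\in\operatorname{cl}C_0$. Take $q\in\operatorname{ri}C_0$ so close to $d$ that $x+q\in\operatorname{ri}G$. For small $t>0$, we have $y=x+tq\in\operatorname{ri}G$ and $x+2tq\in A(x,u)$. In particular, $u\in\partial f_1(y)$ and $A(y,u)=A(x,u)$.

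We claim that every $\eta\in\partial f_1(y)$ agrees with $u$ on $C$. The subgradient inequalities at $y\pm tq$ give $\eta\cdot q=u\cdot q$, and hence $\eta\in\partial f_1(x)$. As $f_1'(x;w)=u\cdot w$ on $C$, the functional $\eta-u$ is nonpositive there. It vanishes at $q\in\operatorname{ri}C_0$, hence on $C_0$, and hence at $d$. So $\eta\in B$. Since $u\in\operatorname{ri}B$, also $u+\varepsilon(u-\eta)\in B$ for small $\varepsilon>0$. Thus $u-\eta$ is nonpositive on $C$ too, and the claim follows.

Now $-w_0\in\operatorname{span}(G-y)=\mathbb R_+(G-y)$ and $f_1'(y;-w_0)=-u\cdot w_0$. Apply (2.3) at $y$, with the zero vector in place of $c$. It gives $-w_0\in\operatorname{cl}C(y,u)$. But $c$ is nonnegative on $C(y,u)$, because $c\cdot(y-x)=0$. This contradicts $c\cdot w_0>0$. □

The next two examples show that $\max\{3,\dim D\}$ cannot be lowered in any dimension at least two. In both, $f_1$ is the supremum of polyhedral terms that tend to zero uniformly on bounded sets. Such a function is polyhedral near every point where it is positive.

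EXAMPLE 2.2. Let $2\le p\le n-1$. Put

$$Q_l=\Big\{x:x_1=\dots=x_{l-1}=0,\ \sum_{j>l}x_j^2\le x_l\le1\Big\},\qquad D=Q_1+\dots+Q_n.$$

Then $D$ is compact and $n$-dimensional, and $K(0)\setminus\{0\}$ consists of all lexicographically positive vectors. With $c_k=(-k^{n-1},\dots,-k,1)$, let

$$f_1(x)=\sup_{k\ge1}k^{-n}\max\{0,\ c_k\cdot x-1/k\},\qquad f_2=\dots=f_p=0.$$

For $t>0$ we have $0<f_1(te_n)\le t^{n+1}$. So $(0,e_n)$ is not flat, and $f'(0;e_n)=0$.

For $x\in K(0)\setminus\mathbb Re_n$ we have $c_k\cdot x\to-\infty$. Thus only finitely many terms are nonzero on a segment of $D$ whose endpoints are $0$ or lie off $\mathbb Re_n$. It follows that $(0,e_n)$ is the only nonflat pair, up to scaling. It also follows that $f_1$ vanishes near $0$ on every other ray of $K(0)$.

Suppose that $x\in Eff^v\setminus S_3^v$. By Lemma 1.1, $x=0$ and $-ve_n\prec0$. At most $p-1\le n-2$ indices have $v_i\cdot e_n=0$. So some $w\ne0$ with $w_n=0$ is orthogonal to all these $v_i$. After a change of sign, $w$ is lexicographically positive.

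For small $\varepsilon>0$, the direction $d=e_n+\varepsilon w$ belongs to $K(0)$ and satisfies $-vd\prec0$. Moreover, $f(td)=0$ for small $t>0$. This contradicts efficiency. Hence $S_3^v=Eff^v$ for all $v$, although $f_1$ is not piecewise affine on $[0,e_n]$.

EXAMPLE 2.3. Let $p=2$, $D=\mathbb R^2$, $f_2=0$ and

$$f_1(s,t)=\sup_{k\ge1}k^{-2}\max\{0,\ s-kt-1/k,\ -s-kt\}.$$

Near a point with $t>0$, only finitely many terms are nonzero. At every other nonzero point, $f_1>0$. So $f_1$ is polyhedral near every nonzero point.

On a ray from $0$ with $t>0$, again only finitely many terms are nonzero. On a ray with $t<0$, and on the ray through $-e_1$, some piece $k^{-2}(-s-kt)$ has positive slope and dominates all terms of large index. Finally, $0<f_1(s,0)\le s^3$ for $s>0$. Thus $(0,e_1)$ is the only nonflat pair, up to scaling. For $\tau>0$, the function $f_1$ vanishes near $0$ in the direction $(1,\tau)$, and

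$$f_1'(0;(1,-\tau))=\sup_k k^{-2}\max\{0,k\tau-1\}\le\tau^2/4.$$

If $x\in Eff^v\setminus S_3^v$, then $x=0$ and $-ve_1\prec0$. If $v_1\cdot e_1>0$, a small step along $e_1$ contradicts efficiency. Otherwise $v_1=(0,\gamma)$ and $v_2\cdot e_1>0$. For small $\tau>0$, a small step along $(1,\tau)$ when $\gamma\ge0$, or along $(1,-\tau)$ when $\gamma<0$, contradicts efficiency. So again $S_3^v=Eff^v$ for all $v$.

COROLLARY 2.1. *Let $p\ge3$. If $PrEff^v=S_2^v$ and $S_3^v=Eff^v$ for all $v$, then $S_2^v=S_3^v$ for all $v$. This implication fails for $p=2$.*

*Proof.* By Theorem 2.1(1), $D$ is locally polyhedral. Its faces are exposed, as in the proof of Theorem 2.2. By Theorem 2.3, all pairs are flat. The cones of feasible directions of $E_i$ are therefore the closed cones $H_i$ and $K(x)\times\mathbb R$. By Lemma 1.2 and (1.2), $E_i$ is locally polyhedral, so Theorem 2.1(3) applies.

In Example 2.3, both outer equalities hold for all $v$, but $E_1$ is not locally polyhedral. By Theorem 2.1(3), the middle equality fails for some $v$. □

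## 3. Special cases

For two objectives, the condition of Theorem 2.3 is replaced by a condition on sets of minimizers.

PROPOSITION 3.1. *Let $p=2$. Then $S_3^v=Eff^v$ for all $v$ if and only if the following holds for $i=1,2$ and all $u\in\mathbb R^n$. If $A$ is the set of minimizers of $f_i(y)-u\cdot y$ over $D$, and $x\in A$, then*

$$\{w\in K(x):f_i'(x;w)=u\cdot w\}\subset\operatorname{cl}\mathbb R_+(A-x).$$

*Proof.* Suppose that $w$ violates the inclusion for $i=1$. Choose $b$ nonnegative on $A-x$ with $b\cdot w<0$. Choose $\xi_2\in\partial f_2(x)$ with $\xi_2\cdot w=f_2'(x;w)$. For $v=(u,\xi_2-b)$, the point $x$ minimizes $f_2^v$ on $A$, so it is efficient. But $(f^v)'(x;w)=(0,b\cdot w)\prec0$.

Conversely, let $x\in Eff^v$ and $w\in K(x)$ satisfy $(f^v)'(x;w)\prec0$, with the second component negative, say. The point $x$ minimizes a nontrivial nonnegative combination of $f_1^v,f_2^v$ [3, Lemma 1.3]. Differentiating along $w$ shows that the second weight is zero and that $(f_1^v)'(x;w)=0$. The inclusion with $i=1$ and $u=v_1$ then gives $z\in A$ with $(f_2^v)'(x;z-x)<0$. This contradicts efficiency. □

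Theorem 2.2 fixed the feasible set. We now fix the objectives instead.

PROPOSITION 3.2. *For $n\ge3$, the equality $S_2^v=S_3^v$ holds for all $v$ and all closed convex $D$ if and only if every $f_i$ is differentiable. For $n=2$, it holds for all such $v$ and $D$ if and only if every $\partial f_i(x)$ is a polytope.*

*Proof.* For $n=2$, sufficiency follows from Theorem 2.2 and Example 2.1. Necessity follows from Theorem 2.1(1),(2) with $D=\mathbb R^2$.

For $n\ge3$, sufficiency is clear. Suppose that $h=f_1'(x;\cdot)$ is not linear. Take $r$ with $h(r)+h(-r)>0$, and $u\in\partial f_1(x)$ with $u\cdot r=h(r)$. Near $-r$ there is $e$, linearly independent of $r$, with $h(e)>u\cdot e$. Choose $a\ne0$ orthogonal to $r$ and $e$, and let

$$D=x+\{z:\|z-a\|\le\|a\|\}+[0,e].$$

Then $K(x)=\{d:a\cdot d>0\}\cup\mathbb R_+e$. Put $v_1=u-a$. For $i\ge2$, choose $v_i$ with $v_i\cdot r>f_i'(x;r)$ and $v_i\cdot e>f_i'(x;e)$. Since $(f_1^v)'(x;\cdot)>0$ on $K(x)\setminus\{0\}$, we have $x\in S_3^v$.

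Let $\zeta$ be a selection of $f^v$ at $x$. Then $\zeta_1\cdot r\le0$. If $\zeta_1\cdot e\le0$, then $\zeta e\prec0$. Otherwise $d=r-\varepsilon e+\varepsilon^2a\in K(x)$ satisfies $\zeta d\prec0$ for small $\varepsilon>0$. Hence $x\notin S_2^v$. □

When one selection does not suffice, it is natural to ask how many are needed. Let $S_{2,k}$ consist of the points $x\in D$ with selections $\xi^1,\dots,\xi^k$ such that each $y\in D$ satisfies $\xi^j(y-x)\not\prec0$ for some $j$. Then

$$S_2=S_{2,1}\subset S_{2,2}\subset\dots\subset S_3.$$

PROPOSITION 3.3. *Let $m=\dim D\ge2$. Then $S_{2,k}=S_{2,m-1}$ for all $k\ge m-1$. If the subdifferentials at points of $D$ are polytopes, then $S_{2,m-1}=S_3$. For every $m\ge3$ and $p\ge2$, the number $m-1$ is best possible.*

*Proof.* For $x\in S_{2,k}$, let $B_i=\operatorname{co}\{\xi_i^1,\dots,\xi_i^k\}$. For $x\in S_3$ with polytope subdifferentials, let $B_i=\partial f_i(x)$. In both cases the hypothesis of Lemma 1.4 holds on $K(x)$. We show by induction on $\dim D$ that $\max\{1,\dim D-1\}$ elements of $\prod_iB_i$ suffice.

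For $\dim D\le2$, apply Theorem 2.2 and Example 2.1 to the objectives $h_i(y-x)$. For $\dim D=m\ge3$, take $b=\sum_i\lambda_i\xi_i$ from Lemma 1.4(2). If all $\lambda_i$ can be taken positive, $\xi$ alone suffices. Otherwise $\xi$ serves every $y$ outside $D\cap(x+b^\perp)$. This set has dimension at most $m-1$, so at most $m-2$ further selections are needed.

For sharpness, let $n=m$ and $D=Q_1+\dots+Q_{n-1}$, with $Q_l$ as in Example 2.2. Put

$$f_1(x)=\max_{j<n}x_j,\qquad f_i(x)=x_n\quad(i\ge2).$$

As $f_1>0$ on $K(0)\setminus\{0\}$, we have $0\in S_3$. For $l<n$ and $T>0$, the direction $d=e_l-T(e_{l+1}+\dots+e_n)$ lies in $K(0)$. It requires a selection with $\xi_1\cdot d>0$.

In a finite family, one selection must serve arbitrarily large $T$. Since $\xi_1\in\operatorname{co}\{e_1,\dots,e_{n-1}\}$, the last nonzero coordinate of its $\xi_1$ must be the $l$th. Different values of $l$ therefore require different selections. □

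The middle gap is also small without any polyhedrality assumption.

PROPOSITION 3.4. *If $m=\dim D\ge2$, then $S_3\setminus S_2$ has $\sigma$-finite $(m-2)$-dimensional Hausdorff measure. The exponent $m-2$ is best possible.*

*Proof.* Restricting to $\operatorname{aff}D$ changes neither solution set, so assume $m=n$. Let $g=\sum_if_i+\operatorname{dist}(\cdot,D)$. For a finite convex function on $\mathbb R^n$, the set where its subdifferential has dimension at least two has $\sigma$-finite $(n-2)$-dimensional Hausdorff measure [18]. It therefore suffices to show that $x\in S_3$ and $\dim\partial g(x)\le1$ imply $x\in S_2$. We have

$$\partial g(x)=\sum_i\partial f_i(x)+\{\nu\in N_D(x):\|\nu\|\le1\}.$$

If $x\in\operatorname{int}D$, all $\partial f_i(x)$ are points or segments, and Lemma 1.4(1) gives $x\in PrEff$. Otherwise $N_D(x)$ is a ray, and all $\partial f_i(x)$ are points or segments parallel to it. Their endpoints opposite to this ray form a selection with $\xi d=f'(x;d)$ on $K(x)$. Hence $x\in S_2$.

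For sharpness, adapt [3, Example 2.2] by taking

$$D=\mathbb R^n,\qquad f_1(x)=\sqrt{x_1^2+x_2^2}+x_2,\qquad f_i(x)=x_1\quad(i\ge2).$$

At a point with $x_1=x_2=0$, the inequality $f_1'(x;d)\le0$ forces $f'(x;d)=0$. So $x\in S_3$. The disc $\partial f_1(x)$ meets $\mathbb Re_1$ only at $0$. Hence $x\notin PrEff$, and $PrEff=S_2$ by Theorem 2.1(1). □

REMARK 3.1. The remaining inclusion $S_1\subset S_2$ of [3, Theorem 2.1] is simpler. We have $S_1^v=S_2^v$ for all $v$ exactly when, for each $i$ and $x\in D$, all elements of $\partial f_i(x)$ agree on $K(x)$. Sufficiency is clear. Conversely, suppose that $\eta_1\cdot d<\xi_1\cdot d$ for some $\eta_1,\xi_1\in\partial f_1(x)$ and $d\in K(x)$. Complete $\xi_1$ to a selection $\xi$, and take $v=\xi$. The zero selection gives $x\in S_2^v$, whereas $(\eta_1-\xi_1,0,\dots,0)$ shows that $x\notin S_1^v$.
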